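\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\ve}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\lam}{\lambda}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\bx}{$\blacksquare$\medskip}

\title{A Scheme with a Universal Exponential Convergence Rate\\
for Eigenvalue Problems of Arbitrary Matrices\\
via a Discrete Liouville Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eigenvalue is non-semisimple if it belongs to a nontrivial Jordan block. Such eigenvalues spoil the usual convergence estimates, and we give a deterministic scheme whose worst-case cost is unaffected by them. For every complex $m\times m$ matrix $A$ with $\|A\|\le1$ and every starting vector, it finds $\lam$ and a unit vector $v$ with $\|Av-\lam v\|\le\ve$ by $O(\log(1/\ve))$ shifted linear solves. The implied constant is absolute, although large. When $m$ is at least of order $\log(1/\ve)$, this order is optimal among deterministic methods that see $A$ only through shifted solves and products. In the standard floating-point model the scheme yields, without randomization, a Schur form with backward error $\ve$ in $O(m^3\log(m/\ve))$ operations with $O(\log(m/\ve))$ significant bits. We also apply it, in exact arithmetic, to the principal eigenvalue and generalized eigenspace of a Perron-like matrix.
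\end{abstract}

\tableofcontents

\section{Introduction}

Shifted linear systems lie behind many of the most successful eigenvalue methods, among them inverse iteration, the Rayleigh quotient iteration and the QR algorithm (see e.g. \cite{GV,W65}). For symmetric tridiagonal matrices, Wilkinson \cite{W68} found shifts that always converge. For general matrices it is much less clear how the shifts should be chosen. The Rayleigh quotient iteration can fail on an open set of data \cite{BS}, and the classical estimates involve spectral gaps, the position of the starting vector and the conditioning of an eigenvector basis. For a non-semisimple matrix no such basis exists.

Li and Wang \cite{LW} asked for methods whose convergence is always guaranteed and which remain effective in the non-semisimple case. They treat Perron-like matrices by polynomial approximations of $e^{tA}$. Their iteration converges exponentially, at a rate set by the spectral gap, if the principal eigenvalue is semisimple. Otherwise its error bound after $n$ steps is only $O(n^{-1})$. To recover speed they first estimate the size of the largest Jordan block and then run a second procedure adapted to it. This leads to the question studied here: \emph{is there a scheme that converges exponentially, at one and the same rate, for all matrices and all starting vectors?}

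The closest results known to us are those of Banks, Garza-Vargas and Srivastava \cite{B1,B2,B3}. Their shifting strategies for the QR algorithm converge globally and linearly on diagonalizable matrices, but the degree of the shifts grows with a prescribed bound on the eigenvector condition number. To treat an arbitrary matrix one first adds a random perturbation, as in \cite{BGKS}, and the cost then has further logarithmic factors. Colbrook \cite{C1} has recently reached logarithmic precision for the Schur decomposition in cubic time up to logarithmic factors, again with Gaussian perturbations. The removal of randomness and the reduction of precision are discussed in \cite[Sections 3.1--3.2]{Sim}. A deterministic regularisation, formulated with comparisons of real numbers, is given in \cite{C2}. There are also fast arithmetic algorithms based on the characteristic polynomial \cite{PC}, which are not designed for low precision, and stable homotopy methods with average-case bounds \cite{ABBCS}.

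We answer the question affirmatively, with the error measured by the residual. The scheme does not regularise the matrix and needs no information about its Jordan structure. The results are arranged as follows.

Section \ref{s2} contains preliminaries. In Section \ref{s3} we attach to each square in the plane, with centre $c$ and vertices $c+\bi^lh$, the number
\[
\Phi(c,h)=|h|^{1/2}\,\big\|\big((A-cI)^4-h^4I\big)^{-1}x\big\|.
\]
We exhibit $49$ squares, in fixed positions relative to the given one, such that $\Phi$ is at least $1.015$ times as large on one of them. Some of these squares are smaller than the given one and some are larger. Section \ref{s4} turns this inequality into an iterative scheme.

In Section \ref{s5} we show that for $\|A\|\le1$ and any $x\neq0$, the scheme finds $\lam$ and a unit vector $v$ with
\begin{equation}\label{e1.1}
\|Av-\lam v\|\le\ve\quad\mbox{after }O(\log(1/\ve))\mbox{ shifted solves.}
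\end{equation}
The constant is absolute, and the solves may be inexact, with residuals polynomially small in $\ve$. In exact arithmetic the same number of Hessenberg solves selects shifts for which one QR step, of degree at most four, produces a subdiagonal entry of modulus at most $\ve$. A variant locates an exact eigenvalue within distance $\ve$ from $O(\log(1/\ve))$ values of the logarithmic derivative of the characteristic polynomial.

Section \ref{s6} proves that \eqref{e1.1} has the optimal order. A deterministic method that makes $n$ shifted solves or products with $A$ cannot guarantee a residual below $30^{-n-1}$ in any dimension $m\ge2n+2$.

In Section \ref{s7} we work in the standard floating-point model. For $\|A\|\le1$ we compute deterministically a triangular $T$, and an approximation of a unitary $U$, with
\begin{equation}\label{e1.2}
\|A-UTU^*\|\le\ve,
\end{equation}
using $O(m^3\log(m/\ve))$ operations and $O(\log(m/\ve))$ significant bits. To our knowledge, no deterministic algorithm with both of these bounds was known. Section \ref{s8} returns to the principal eigenvalue problem of \cite{LW}.

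Our constants are large, and we report no numerical experiments. Unlike regularisation methods, the scheme does not produce a well-conditioned diagonalization. It also says nothing about the convergence of the usual Francis shifts.

\section{Preliminaries}\label{s2}

\subsection{Basic notions and notations}

\noindent$\bullet$ {\bf Notations.} We write $\bi=\sqrt{-1}$ and $\M_m=\C^{m\times m}$, and abbreviate $A-zI$ to $A-z$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis is $e_1,\dots,e_m$. Logarithms are natural. The letter $C$ denotes absolute constants, which may change from line to line. Hessenberg means upper Hessenberg, and such a matrix is \emph{unreduced} if its subdiagonal entries are nonzero.

\medskip
\noindent$\bullet$ {\bf Residuals.} If $\|v\|=1$ and $r=Av-\lam v$, then $(\lam,v)$ is an exact eigenpair of $A-rv^*$. Thus the \emph{residual} $\|r\|$ is a backward error.

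\medskip
\noindent$\bullet$ {\bf Squares.} A \emph{square} is a pair $S=(c,h)\in\C^2$ with $h\ne0$. Its \emph{vertices} $z_l=c+\bi^lh$ $(0\le l\le3)$ are the zeros of
\[
p_S(z)=(z-c)^4-h^4.
\]
Let $F$ be defined at the vertices, with values in a complex normed space. Put
\begin{equation}\label{e2.1}
D(c,h)=\sum_{l=0}^3\bi^lF(z_l),\qquad d(S)=\frac{D(c,h)}{4h^3},
\end{equation}
and define the \emph{potential}
\begin{equation}\label{e2.2}
\Phi(S)=|h|^{1/2}\|d(S)\|=\frac{\|D(c,h)\|}{4|h|^{5/2}}.
\end{equation}
The vector $d(S)$ is the third divided difference of $F$ at the vertices. The expression $D$ is the discrete Cauchy--Riemann operator of Ferrand and Duffin \cite{Fe,Du}. For $F(z)=(A-z)^{-1}x$ it is a four-point version of the contour filters used in \cite{SS}.

\subsection{Interpolation on a square}

The polynomial of degree at most three that agrees with $F$ at the vertices is
\[
P(z)=\sum_{k=0}^3a_k(z-c)^k,\qquad a_k=\frac1{4h^k}\sum_{l=0}^3\bi^{-kl}F(z_l).
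\]
Note that $a_3=d(S)$. For any seminorm $|\cdot|$ and any $\de\ge|h|$, this formula gives
\begin{equation}\label{e2.3}
|P(z)|\le4(\de/|h|)^3\max_l|F(z_l)|,\qquad |z-c|=\de.
\end{equation}

\begin{lemma}\label{l2.1}
Let $A\in\M_m$ and $x\in\C^m$, and let $F$ take values in $\C^m$. Let $G(z)=\sum_{k=0}^3b_k(z-c)^k$ interpolate the vectors $r_l=(A-z_l)F(z_l)-x$ at the vertices of $S$. Then
\begin{equation}\label{e2.4}
(A-z)P(z)=x+G(z)-p_S(z)d(S),\qquad z\in\C,
\end{equation}
\begin{equation}\label{e2.5}
p_S(A)d(S)=x+\sum_{k=0}^3(A-c)^kb_k.
\end{equation}
If $\|A\|\le1$, $\|x\|=1$, $S=(0,1)$ and all $\|r_l\|\le1/8$, then $\Phi(S)\ge1/4$.
\end{lemma}

\pf The polynomial $(A-z)P(z)-x-G(z)$ has degree at most four and vanishes at the vertices. Its coefficient of $z^4$ is $-d(S)$, which proves \eqref{e2.4}. The linear map $\sum(z-c)^kv_k\mapsto\sum(A-c)^kv_k$ annihilates the left side of \eqref{e2.4}, and this gives \eqref{e2.5}. Under the last hypotheses we have $\|b_k\|\le1/8$. Hence $2\|d(S)\|\ge\|(A^4-I)d(S)\|\ge1/2$. \bx

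\section{A Fundamental Inequality}\label{s3}

Let $\mathcal U$ be the set of Gaussian integers $\pm a\pm b\bi$ and $\pm b\pm a\bi$, where $(a,b)$ runs through
\[
(0,0),\ (2,0),\ (2,2),\ (4,0),\ (4,2),\ (4,4),\ (6,0),\ (5,1),\ (5,3).
\]
It has $45$ elements.

\begin{definition}
The \emph{successors} of the square $(c,h)$ are the $49$ squares
\[
\Big(c+\frac{\xi h}5,\ \frac h5\Big)\quad(\xi\in\mathcal U),\qquad
\Big(c,\ \frac{\zeta h}5\Big)\quad(\zeta=3,\ 7,\ 3+6\bi,\ 3-6\bi).
\]
\end{definition}

The successors have $80$ vertices in all, four of which are the vertices of $(c,h)$. All of them lie within distance $2|h|$ of $c$.

\begin{theorem}\label{t3.1}
Let $S$ be a square, and let $F$ be an arbitrary function on these $80$ points with values in a complex normed space. Then some successor $S'$ of $S$ satisfies
\[
\Phi(S')\ge1.015\,\Phi(S).
\]
\end{theorem}

\pf Replacing $F(z)$ by $F(c+zh/5)$ multiplies all potentials by the same factor. So we may assume that $S=(0,5)$. Let $M$ be four times the largest potential of a successor. Then
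\[
\|D(\xi,1)\|\le M\quad(\xi\in\mathcal U),\qquad
\|D(0,\zeta)\|\le M|\zeta|^{5/2}\quad(\zeta=3,\,7,\,3\pm6\bi).
\]

We let the monomial $X^pY^q$ stand for $F(p+q\bi)$, and extend this convention linearly to Laurent polynomials. Write
\[
\sigma_k(X)=X^k-X^{-k},\qquad\gamma_k(X)=X^k+X^{-k},\qquad
\Delta=\sigma_1(X)+\bi\sigma_1(Y).
\]
Then $X^aY^b\Delta$ stands for $D(a+b\bi,1)$. For odd $p$ and even $q$ put
\[
g_{p,q}=\tfrac12\big(D(0,p+q\bi)+D(0,p-q\bi)\big)
=\tfrac12\big(\sigma_p(X)\gamma_q(Y)+\bi\gamma_q(X)\sigma_p(Y)\big).
\]
In particular $g_{p,0}=D(0,p)$ and $g_{-p,q}=-g_{p,q}$.

We have $\sigma_{k+1}-\sigma_{k-1}=\gamma_k\sigma_1$ and $\gamma_{k+1}-\gamma_{k-1}=\sigma_k\sigma_1$. For even $a,b$ it follows that
\begin{align*}
\alpha_{a,b}&:=g_{a+1,b}-g_{a-1,b}+g_{b+1,a}-g_{b-1,a}\\
&\phantom{:}=\tfrac12\big(\gamma_a(X)\gamma_b(Y)+\gamma_b(X)\gamma_a(Y)\big)\Delta,
\end{align*}
and for odd $a,b$ that
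\begin{align*}
\beta_{a,b}&:=g_{a,b+1}-g_{a,b-1}-g_{b,a+1}+g_{b,a-1}\\
&\phantom{:}=-\tfrac{\bi}2\big(\sigma_a(X)\sigma_b(Y)-\sigma_b(X)\sigma_a(Y)\big)\Delta.
\end{align*}
If $a+b\bi\in\mathcal U$, each of these is a sum of eight terms $D(\xi,1)$ with $\xi\in\mathcal U$ and with coefficients of modulus $1/2$. Its norm is therefore at most $4M$.

Now consider the following eight quantities and multipliers.
\[
\begin{array}{r|l}
\mbox{multiplier}&\mbox{quantity}\\ \hline
1&\alpha_{4,4}=2g_{5,4}-2g_{3,4}\\
-2&\beta_{5,3}=g_{5,4}-g_{5,2}-g_{3,6}+g_{3,4}\\
4&\alpha_{4,2}=g_{5,2}-g_{3,2}+g_{3,4}-g_{1,4}\\
-6&\beta_{5,1}=g_{5,2}-g_{5,0}-g_{1,6}+g_{1,4}\\
-3&\alpha_{6,0}=g_{7,0}-g_{5,0}+2g_{1,6}\\
5&\alpha_{4,0}=g_{5,0}-g_{3,0}+2g_{1,4}\\
2&\alpha_{2,2}=2g_{3,2}-2g_{1,2}\\
2&\alpha_{2,0}=g_{3,0}-g_{1,0}+2g_{1,2}
\end{array}
\]
Let $W$ be their weighted sum. The moduli of the multipliers add up to $25$, so $\|W\|\le100M$. The terms $g_{5,4}$, $g_{3,4}$, $g_{5,2}$, $g_{1,6}$, $g_{1,4}$, $g_{3,2}$ and $g_{1,2}$ cancel in $W$, and we are left with
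\begin{equation}\label{e3.1}
14g_{5,0}=3g_{7,0}-2g_{3,6}+3g_{3,0}+2g_{1,0}+W.
\end{equation}
Consequently
\begin{align*}
14\|D(0,5)\|&\le\big(3\cdot7^{5/2}+2\cdot45^{5/4}+3\cdot3^{5/2}+2+100\big)M\\
&\le(388.93+233.11+46.77+102)M=770.81\,M.
\end{align*}
The left side equals $14\cdot5^{5/2}\cdot4\Phi(S)$. Since $14\cdot5^{5/2}>782.62>1.015\cdot770.81$, the theorem follows. \bx

\begin{remark}\rm
The motivation for \eqref{e2.2} is Liouville's theorem. Suppose that $F$ is smooth and $\Phi$ is bounded. On small squares $D=4\bar h\,\bar\partial F+O(|h|^3)$, so $F$ is holomorphic because $5/2>1$. On large squares a cubic term is excluded because $5/2<3$. The potential should therefore have no positive maximum, and Theorem \ref{t3.1} is a finite form of this statement. The passage from a Liouville theorem to an estimate with a non-integer exponent is borrowed from the scaling proof of the Schauder estimates \cite{Si}.
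\end{remark}

\section{An Iterative Scheme}\label{s4}

Fix $\de\in(0,1/2]$. The scheme calls a \emph{probe}. Given $z\in\C$, the probe either \emph{halts} the whole computation or returns a value $F(z)$ with
\begin{equation}\label{e4.1}
\|F(z)\|\le\de^{-1}.
\end{equation}
In the applications, a halt means that an answer has been found at $z$.

\medskip
\noindent$\bullet$ {\bf The computation scheme}

\smallskip
{\bf Step 1.} Put $k=0$ and $S_0=(0,1)$. Probe the vertices of $S_0$.

\smallskip
{\bf Step 2.} If $\|d(S_k)\|\ge\de^{-4}$, stop and return $S_k$.

\smallskip
{\bf Step 3.} Probe the other $76$ vertices of the successors of $S_k$. Choose a successor $S_{k+1}$ with $\Phi(S_{k+1})\ge1.01\,\Phi(S_k)$. Increase $k$ by one and go to Step 2.

\medskip
Step 3 is always possible by Theorem \ref{t3.1}. To leave room for rounding errors, we allow Step 2 to decide either way when $\de^{-4}\le\|d(S_k)\|\le2\de^{-4}$.

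\begin{theorem}\label{t4.1}
Suppose that $\Phi(S_0)\ge1/4$ if the first four probes return values. Then the following assertions hold.
\begin{enumerate}
\item[(1)] Step 3 is executed at most $352\log(1/\de)+210$ times.
\item[(2)] Every square examined has $|h|\ge\de^8/320$, and every point probed has $|z|\le C/\de$.
\item[(3)] If the scheme returns $S=(c,h)$, then $\|d(S)\|\ge\de^{-4}$ and $|h|\le\de$.
\end{enumerate}
\end{theorem}

\pf By \eqref{e2.1} and \eqref{e4.1}, every square examined satisfies
\begin{equation}\label{e4.2}
|h|^3\|d\|\le\de^{-1}.
\end{equation}
This gives (3).

Suppose that Step 3 is executed at $S_k=(c_k,h_k)$. Then $\|d(S_k)\|\le2\de^{-4}$ and $\Phi(S_k)\ge1.01^k/4$. By \eqref{e4.2},
\[
\Phi(S_k)^6=|h_k|^3\|d(S_k)\|^6\le32\,\de^{-21}.
\]
Hence $1.01^k\le8\de^{-7/2}$, which proves (1).

Moreover $|h_k|=\Phi(S_k)^2/\|d(S_k)\|^2\ge\de^8/64$, and a successor is at most five times smaller. On the other hand, \eqref{e4.2} gives $|h_k|^{5/2}\le4\de^{-1}1.01^{-k}$, so that $\sum_k|h_k|\le C/\de$. The new probes and the next centre lie within $2|h_k|$ of $c_k$. This proves (2). \bx

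\section{Convergence Results for Arbitrary Matrices}\label{s5}

\subsection{Computing an eigenpair}

\begin{theorem}\label{t5.1}
Let $A\in\M_m$ with $\|A\|\le1$, let $x$ be any unit vector, and let $0<\ve<1$. Put $\de=\ve/4$ and $\eta=10^{-9}\de^{21}$. Suppose that for each shift $z$ a solver supplies either a vector $y$ with
\[
\|(A-z)y-x\|\le\eta,
\]
or a unit vector $v$ with $\|(A-z)v\|\le\ve$. Then at most
\[
4+76\,\big(352\log(4/\ve)+210\big)
\]
calls of the solver determine $\lam\in\C$ and a unit vector $v$ with $\|Av-\lam v\|\le\ve$.
\end{theorem}

An exact solver qualifies, provided that it returns a null vector when $A-z$ is singular.

\medskip
\pf Define the probe as follows. If the solver supplies $v$, halt with the pair $(z,v)$. If it supplies $y$ with $\|y\|>\de^{-1}$, halt with $(z,y/\|y\|)$, whose residual is at most $(1+\eta)\de\le\ve$. Otherwise return $F(z)=y$. By Lemma \ref{l2.1}, Theorem \ref{t4.1} applies and bounds the number of calls.

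It remains to treat the case where the scheme returns a square $S=(c,h)$. Write $d=d(S)$ and $\lam_l=c+\bi^l\de$. Since $\sum_l\bi^lP(\lam_l)=4\de^3d$, one of these four points, say $\lam$, satisfies
\[
\|P(\lam)\|\ge\de^3\|d\|>0.
\]
As $|h|\le\de$, we have $|p_S(\lam)|\le2\de^4$. Applying \eqref{e2.3} to $G$, we also have
\[
\|G(\lam)\|\le4(320\,\de^{-7})^3\eta\le1.
\]
Since $\de^4\|d\|\ge1$, it now follows from \eqref{e2.4} that
\[
\|(A-\lam)P(\lam)\|\le2+2\de^4\|d\|\le4\de^4\|d\|\le\ve\|P(\lam)\|.
\]
Take $v=P(\lam)/\|P(\lam)\|$. \bx

The next example shows why a method cannot simply shrink its search region as the residual decreases. It is a finite version of a weighted shift considered in \cite{Sh}.

\medskip
\noindent{\bf Example 5.1.} Let $Ae_j=e_{j+1}$ for $j<m$ and $Ae_m=\tau e_1$, where $2^{1-m}\le\tau<1$. The pair $(0,e_m)$ has residual $\tau$, which may be exponentially small in $m$. However, $\|A^{-k}\|=\tau^{-\lceil k/m\rceil}$, so the Neumann series gives
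\[
\|(A-z)^{-1}\|\le\frac2\tau\sum_{l\ge0}\Big(\frac{2^{-m}}\tau\Big)^l\le\frac4\tau,\qquad|z|\le\frac12.
\]
To bring the residual below $\tau/4$, one must therefore move the eigenvalue estimate by more than $1/2$.

\subsection{Shifts for the QR algorithm}

Let $H$ be an unreduced Hessenberg matrix and $p$ a monic polynomial. A \emph{QR step} with $p$ factors $p(H)=QR$ and forms the Hessenberg matrix $\hat H=Q^*HQ$.

\begin{theorem}\label{t5.2}
Let $H\in\M_m$ be an unreduced Hessenberg matrix with $m\ge5$ and $\|H\|\le1$, and let $0<\de\le1/2$. In exact arithmetic, $O(\log(1/\de))$ shifted solves with $H^{T}$ determine a monic polynomial $p$ of degree one or four such that one of the last four subdiagonal entries of $\hat H$ has modulus at most $\de$.
\end{theorem}

\pf Use the probe $F(z)=(H^T-z)^{-1}e_m$. If $H-z$ is singular or $\|F(z)\|>\de^{-1}$, halt and take $p(t)=t-z$. If the scheme returns $S$, take $p=p_S$. In that case $d(S)=p(H^T)^{-1}e_m$ by \eqref{e2.5}. Lemma \ref{l2.1} and Theorem \ref{t4.1} bound the number of solves.

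Let $k=\deg p$. If $p(H)$ is invertible, then $|R_{mm}|=\|e_m^Tp(H)^{-1}\|^{-1}\le\de^k$. In the singular case $R_{mm}=0$, because the first $m-1$ columns of $H-z$ are independent. The last row of $p(\hat H)=RQ$ has norm $|R_{mm}|$. Its entry in column $m-k$ is the product of the last $k$ subdiagonal entries of $\hat H$, so one of these has modulus at most $\de$. \bx

The last paragraph is the variational argument of \cite{B1}. What is new is the choice of $p$, whose cost and degree do not depend on any condition number.

\subsection{Computing an eigenvalue with small forward error}

A small residual need not locate a non-semisimple eigenvalue accurately. A different probe does.

\begin{theorem}\label{t5.3}
Let $\chi$ be a polynomial of degree $m\ge1$ with all its zeros in the closed unit disc, for instance the characteristic polynomial of a matrix with $\|A\|\le1$. Let $0<\de\le1/2$. Then $O(\log(1/\de))$ exact evaluations of $\chi$ and $\chi'$ determine a point within distance $2\de$ of a zero of $\chi$. The constant is independent of $m$ and of the multiplicities.
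\end{theorem}

\pf Let $\lam_1,\dots,\lam_m$ be the zeros, and use the probe
\[
F(z)=-\frac{\chi'(z)}{m\chi(z)}=\frac1m\sum_j\frac1{\lam_j-z}.
\]
Halt if $\chi(z)=0$ or $|F(z)|>\de^{-1}$. In either case a zero lies within $\de$ of $z$.

By \eqref{e2.5}, applied to each $\lam_j$, we have $d(S)=m^{-1}\sum_jp_S(\lam_j)^{-1}$. Since $\mathrm{Re}\,(1-w)^{-1}\ge1/2$ for $|w|\le1$, $w\ne1$, we get $\Phi(S_0)\ge1/2$. So Theorem \ref{t4.1} applies. If the scheme returns $S=(c,h)$, then $|p_S(\lam_j)|\le\de^4$ for some $j$. Hence $|\lam_j-c|^4\le\de^4+|h|^4\le2\de^4$, and we output $c$. \bx

\begin{remark}\rm
Root-finding by subdivision of squares goes back to Weyl \cite{We}. For fast methods that use only values of $\chi'/\chi$, see Pan \cite{Pan}. The present scheme differs from subdivision in that it never excludes a region.
\end{remark}

\section{Optimality of the Convergence Rate}\label{s6}

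A \emph{query} asks either for $(A-z)^{-1}b$ or for $Ab$. Both $z$ and $b$ may depend on the earlier answers. We use a resisting oracle in the manner of \cite{NY}.

\begin{theorem}\label{t6.1}
Let $m\ge2n+2$. Consider a deterministic method that accesses $A\in\M_m$ only through $n$ queries, and then outputs $\lam$ and a unit vector $v$. There is a matrix $A$ with $\|A\|\le1$, for which no queried shift is an eigenvalue, such that
\[
\|Av-\lam v\|\ge30^{-n-1}.
\]
\end{theorem}

\pf Append the query $Av$, and regard a product as a query with $z=\infty$. We define $A$ while answering the queries. After $k$ of them, $A$ is a linear map $L\to V$, where $L\subset V\subset\C^m$ and $\dim V\le2k$. It satisfies
\begin{equation}\label{e6.1}
\|Ay\|\le a\|y\|,\qquad\|(A-\mu)y\|\ge\kappa\|y\|\qquad(y\in L,\ \mu\in\C)
\end{equation}
for certain numbers $0<\kappa\le a$. Initially $L=V=\{0\}$ and $\kappa=a=5^{-n-1}$.

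Given a query $(z,b)$, choose a unit vector $e$ orthogonal to $V$ and to $b$, and adjoin $b$ and $e$ to $V$. If the answer is already determined by $A|_L$, no extension is needed. Otherwise we distinguish two cases.

\smallskip
{\bf Case 1:} $|z|<4a$. Write $b=(A-z)y_0+\beta g$, where $y_0\in L$ and $g$ is a unit vector orthogonal to $(A-z)L$. Adjoin $e$ to $L$ and set $Ae=ze+\kappa g$. The answer is $y_0+\beta e/\kappa$. The extended map has norm at most $4a+\kappa\le5a$.

For $y$ in the old space $L$ and $t\in\C$, put $N=\|(A-\mu)(y+te)\|$. Then
\[
N^2=\|(A-\mu)y+t\kappa g\|^2+|t|^2|z-\mu|^2,
\]
and so $\kappa\|y\|\le N+\kappa|t|$. If $|z-\mu|\ge\kappa/2$, then $\kappa|t|\le2N$. If $|z-\mu|<\kappa/2$, we use $g^*(A-\mu)y=(z-\mu)g^*y$ to get
\[
\kappa|t|\le N+\tfrac12\kappa\|y\|\le\tfrac32N+\tfrac12\kappa|t|.
\]
In both cases $\kappa|t|\le3N$ and $\kappa\|y\|\le4N$. Thus $\kappa\|y+te\|\le5N$.

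\smallskip
{\bf Case 2:} $|z|\ge4a$. For finite $z$, the compression of $A-z$ to $L$ is invertible. So $b=(A-z)y_0+\beta g$ with $y_0\in L$ and a unit vector $g\perp L$. For $z=\infty$ write $b=y_0+\beta g$ instead. Adjoin $f=g+(a/z)e$ to $L$ and set $Af=ae$. For finite $z$ we have $(A-z)f=-zg$, so the answer is $y_0-\beta f/z$. For $z=\infty$ it is $Ay_0+\beta ae$. Since $f$ is orthogonal to the old $L$ and $\|f\|\ge1$, the norm remains at most $a$.

Put $N=\|(A-\mu)(y+tf)\|$. If $|\mu|\ge2a$, then $N\ge a\|y+tf\|$. If $|\mu|<2a$, we use
\[
(A-\mu)(y+tf)=(A-\mu)y-t\mu g+ta(1-\mu/z)e.
\]
The last term gives $a|t|\le2N$, and the other two give $\kappa\|y\|\le N+2a|t|\le5N$. As $\|f\|^2\le17/16$, we obtain $\kappa\|y+tf\|\le6N$.

\smallskip
Each query therefore preserves \eqref{e6.1} with $a$ multiplied by at most $5$ and $\kappa$ divided by $6$. The last query does not increase $a$. At the end we have $a\le1/5$, $\kappa=30^{-n-1}$ and $v\in L$.

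For each queried finite shift, $A-z$ is injective on $L$. Hence $\det(A-z)$ is a nonzero polynomial in the still undefined block $A|_{L^\perp}$. Choose this block of small norm and outside the finitely many zero sets. The resulting matrix is consistent with all the answers, and \eqref{e6.1} gives the assertion. \bx

\section{The Computation of Schur Forms in Floating-Point Arithmetic}\label{s7}

We use the standard model \cite{Hi}. Each arithmetic operation and square root has relative error at most $\bu$, and there is no overflow or underflow.

\begin{theorem}\label{t7.1}
There are an absolute constant $C_0$ and a deterministic algorithm with the following property. Let $A\in\M_m$ with $\|A\|\le1$, let $0<\ve\le1/2$, and suppose that $\bu\le(\ve/m)^{C_0}$. In $O(m^3\log(m/\ve))$ operations the algorithm computes an upper triangular matrix $T$ and a matrix $\hat U$ such that, for some unitary $U$,
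\[
\|A-UTU^*\|\le\ve,\qquad\|\hat U-U\|\le\ve.
\]
\end{theorem}

The difficulty is to deflate in $O(m^2)$ operations without losing the Hessenberg form. A small residual does not suffice for this, and we need a stronger notion.

\subsection{Deflating pairs}

For $y\in\C^m$ define the \emph{tails}
\[
|y|_j=\Big(\sum_{k\ge j}|y_k|^2\Big)^{1/2}\quad(1\le j\le m),\qquad|y|_0=|y|_1.
\]

\begin{definition}
A pair $(\lam,v)$ is \emph{$\tau$-deflating} for a Hessenberg matrix $H$ if $v_m\ne0$ and
\[
\big|\big((H-\lam)v\big)_j\big|\le\tau|v|_{j-1},\qquad1\le j\le m.
\]
\end{definition}

The following lemma is essentially due to Mastronardi and Van Dooren \cite{MV}. We include the short proof.

\begin{lemma}\label{l7.2}
Let $(\lam,v)$ be $\tau$-deflating for $H$. Let $G_{m-1},\dots,G_1$ be the plane rotations that successively annihilate the entries $m,\dots,2$ of $v$, and put $Q^*=G_1\cdots G_{m-1}$. Then $Q^*HQ$ lies within Frobenius distance $\sqrt m\,\tau$ of a Hessenberg matrix whose $(2,1)$ entry is zero. The rotations can be computed with error at most $Cm\bu$ each.
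\end{lemma}

\pf Put $r=(H-\lam)v$. Define $E_{jk}=-r_j\bar v_k/|v|_{j-1}^2$ for $k\ge j-1$, and $E_{jk}=0$ otherwise. Then $E$ is Hessenberg, $\|E\|_F\le\sqrt m\,\tau$ and $(H+E)v=\lam v$.

Since $v_m\ne0$, the space $W_k=\mathrm{span}\{v,e_1,\dots,e_{k-1}\}$ has dimension $k$. By construction $Q^*W_k=\mathrm{span}\{e_1,\dots,e_k\}$. Moreover, $H+E$ maps $W_1$ into itself and $W_k$ into $W_{k+1}$. Hence $Q^*(H+E)Q$ has the required form.

Up to signs and conjugation, the entries of the rotations are the quotients $v_j/|v|_j$, $|v|_{j+1}/|v|_j$ and $v_m/|v|_{m-1}$. These are computed with relative error at most $Cm\bu$. \bx

\begin{lemma}\label{l7.3}
There is an absolute constant $C_1$ with the following property. Let $H\in\M_m$ be an unreduced Hessenberg matrix with $m\ge2$ and $\|H\|\le1$. Let $\de\le1/2$ be a power of two, and suppose that $\bu\le(\de/m)^{C_1}$. Then $O(m^2\log(1/\de))$ operations produce a vector $v$ such that $(\lam,v)$ is $Cm^6\de$-deflating for some $\lam$.
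\end{lemma}

\pf All requirements below that $\bu$ be small are met by taking $C_1$ large.

\smallskip
{\bf Step 1: the probe.} We use Hyman's method \cite{W65,Hi}. Given $z$, put $w_m=1$, and solve rows $m,\dots,2$ of $(H-z)w=0$ successively for $w_{m-1},\dots,w_1$. Let $\rho$ be the computed first component of $(H-z)w$. This takes $O(m^2)$ operations.

Each row involves one inner product and at most one division, and row $j$ contains only the components $w_k$ with $k\ge j-1$. The usual error bound for inner products therefore gives
\[
\big|\big((H-z)w-\rho e_1\big)_j\big|\le\eta_z|w|_{j-1},\qquad\eta_z=Cm\bu(1+|z|).
\]
This includes the error made in rounding $z$.

If the computed value of $|\rho|/\|w\|$ is below $2\de$, we halt, and $(z,w)$ is $(3\de+\eta_z)$-deflating. Otherwise we return the computed quotient $F(z)$ of $w$ by $\rho$. It satisfies \eqref{e4.1} and has a nonzero last component. After enlarging $C$, we also have
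\begin{equation}\label{e7.1}
\big|\big((H-z)F(z)-e_1\big)_j\big|\le\eta_z|F(z)|_{j-1}.
\end{equation}
We run the scheme on this \emph{computed} function $F$, which may be far from $(H-z)^{-1}e_1$. This is permitted because Theorem \ref{t3.1} holds for arbitrary functions.

\smallskip
{\bf Step 2: the search.} At the vertices of $S_0$ the residuals have norm at most $Cm^{3/2}\bu/\de\le1/8$. So $\Phi(S_0)\ge1/4$ by Lemma \ref{l2.1}.

After $k$ rounds, $c$ and $h$ belong to $5^{-k}\mathbb Z[\bi]$. We store them exactly, by integers with $O(\log(1/\de))$ bits. On a square with $|h|\ge\de^8/320$, the computed values of $\|d\|$ and $\Phi$ have absolute error at most $Cm\bu\de^{-25}\le10^{-4}$. We stop when the computed $\|d\|$ is at least $\frac32\de^{-4}$. Otherwise we take the successor with the largest computed potential. Its true potential is at least
\[
1.015\,\Phi(S_k)-2\cdot10^{-4}\ge1.01\,\Phi(S_k).
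\]
By induction, using Theorem \ref{t4.1}(2), this is a valid run of the scheme.

It follows that there are $O(\log(1/\de))$ probes, all with $|z|\le C/\de$. In particular $\eta_z\le\eta:=Cm\bu/\de$, and we may assume that $4(320\,\de^{-7})^3\eta\le\de$. If a probe halts, the proof is complete.

\smallskip
{\bf Step 3: a bound on a circle.} Suppose that the scheme returns $S=(c,h)$. Write $d=d(S)$ and
\[
N_j=\max_{|z-c|=\de}|P(z)|_j.
\]
Since $|h|\le\de$, the maximum principle and Cauchy's estimate give
\[
|F(z_l)|_j\le N_j,\qquad\de^3|d|_j\le N_j.
\]
Hence $N_0=N_1\ge\de^{-1}$ and $N_m>0$.

We take the $j$-th component of \eqref{e2.4} with $x=e_1$. The component of $e_1$ is at most $\de N_{j-1}$. The same bound holds for the component of $G$, by \eqref{e2.3} and \eqref{e7.1}. Finally $|p_S(z)d_j|\le2\de^4|d_j|\le2\de N_{j-1}$. Therefore
\begin{equation}\label{e7.2}
\big|\big((H-z)P(z)\big)_j\big|\le4\de N_{j-1},\qquad|z-c|=\de.
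\end{equation}

\smallskip
{\bf Step 4: the choice of a point.} We need a point of the circle at which no tail of $P$ is too small. Consider
\[
\lam_l=c+\de\,\frac{2m+l\bi}{2m-l\bi},\qquad-2m\le l\le2m.
\]
These points have mutual distances at least $\de/(2m)$. Lagrange interpolation at any four of them shows that one of the four satisfies $|P(\lam_l)|_j\ge N_j/K$, where $K=4(4m)^3$. So each $j$ rules out at most three points. As there are $4m+1$ points, some $l_*$ satisfies $|P(\lam_{l_*})|_j\ge N_j/K$ for all $j$.

Compute $v_l\approx P(\lam_l)$ as a combination of the four stored values of $F$. The coefficients have modulus at most $(\de/|h|)^3$, so
\begin{equation}\label{e7.3}
|v_l-P(\lam_l)|_j\le C\bu\de^{-21}N_j\le\frac{N_j}{2K}.
\end{equation}
Put $t_j=\max_l|v_l|_j$. Then $N_j/(2K)\le t_j\le2N_j$, and the score $\min_j|v_l|_j/t_j$ is at least $1/(4K)$ for $l=l_*$.

Let $v=v_l$ have the largest computed score, and put $\lam=\lam_l$. All this takes $O(m^2)$ operations. The true score of $v$ is at least $1/(8K)$, whence
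\[
|v|_j\ge N_j/(16K^2),\qquad1\le j\le m.
\]
By \eqref{e7.2}, the first inequality in \eqref{e7.3} and $|\lam|\le C/\de$, we have $|((H-\lam)v)_j|\le5\de N_{j-1}$. Thus $(\lam,v)$ is $80K^2\de$-deflating. \bx

\subsection{Proof of Theorem \ref{t7.1}}

We work with $A/2$ and double the triangular factor at the end. Reduce the matrix to Hessenberg form by Householder reflections, in $O(m^3)$ operations. Let $\de$ be the largest power of two not exceeding $\ve/(C_2m^8)$, where $C_2$ is a large absolute constant.

As long as the current matrix has a nonzero subdiagonal entry, take a maximal unreduced diagonal block of order at least two. Apply Lemma \ref{l7.3} to this block. Apply the rotations of Lemma \ref{l7.2} to the whole matrix and accumulate them in $\hat U$. Then set to zero the $(2,1)$ entry of the block and all entries below its subdiagonal.

Such a pass costs $O(m^2\log(1/\de))$ operations. It creates a new zero on the subdiagonal and preserves the old ones, so there are at most $m-1$ passes.

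By Lemma \ref{l7.2} and the standard error bounds for reflections and rotations \cite[Chapter 19]{Hi}, each pass is an exact unitary similarity followed by a perturbation of norm at most $Cm^{13/2}\de+Cm^C\bu$. The initial reduction has backward error at most $Cm^C\bu$. Unitary similarities do not amplify these perturbations. Their sum is therefore at most $\ve/2$ when $C_2$ and $C_0$ are large. In particular, every block that occurs has norm at most one, as Lemma \ref{l7.3} requires.

The same error bounds show that $\hat U$ differs from the product $U$ of the exact transformations by at most $Cm^C\bu\le\ve$. \bx

\section{Application to Principal Eigenvalue Problems}\label{s8}

Following \cite{LW}, a real matrix $A$ is \emph{Perron-like} if it has a real eigenvalue $s$, the \emph{principal eigenvalue}, that exceeds the real parts of all its other eigenvalues. Let $\Pi$ be the spectral projection onto the generalized eigenspace of $s$. The \emph{cyclic order} $\nu$ is the least integer with $(A-s)^\nu\Pi=0$. In this section we assume $\|A\|\le1$ and use exact arithmetic.

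\medskip
\noindent$\bullet$ {\bf The computation scheme for $s$, $\Pi$ and $\nu$}

\smallskip
{\bf Step 1.} Apply Theorem \ref{t7.1} with $\ve=2^{-n}$, and write $A_n=UTU^*$.

\smallskip
{\bf Step 2.} Select the diagonal entries of $T$ whose real parts lie within $1/n$ of the largest real part. Let $s_n$ be their mean, and let $\Pi_n$ be the corresponding spectral projection of $A_n$.

\smallskip
{\bf Step 3.} If the cyclic order is wanted, let $\nu_n$ be the least $k\le m$ with $\|(A-s_n)^k\Pi_n\|\le2^{-n/2}$, or $m$ if there is no such $k$.

\begin{theorem}\label{t8.1}
Let $A\in\M_m$ be Perron-like with $\|A\|\le1$. Steps 1 and 2 take $O(m^3(n+\log m))$ operations, with an absolute constant. There are numbers $B$ and $n_0$, depending on $A$, such that
\[
|s_n-s|+\|\Pi_n-\Pi\|\le B\,2^{-n},\qquad\nu_n=\nu,\qquad n\ge n_0.
\]
\end{theorem}

\pf The projection $\Pi_n$ is obtained in $O(m^3)$ operations by reordering the Schur form and solving a triangular Sylvester equation \cite[Section 7.6]{GV}. This gives the operation count.

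In the rest of the proof the constants may depend on $A$. Fix a circle $\Gamma$ about $s$ that separates $s$ from the other eigenvalues, and let $\mu$ be the algebraic multiplicity of $s$. Since $\|A_n-A\|\le2^{-n}$, the eigenvalues of $A_n$ match those of $A$, with multiplicities, up to $O(2^{-n/m})=o(1/n)$. For large $n$, Step 2 therefore selects exactly the $\mu$ eigenvalues inside $\Gamma$. The resolvent identity gives
\[
\Pi_n-\Pi=\frac1{2\pi\bi}\oint_\Gamma(z-A_n)^{-1}(A_n-A)(z-A)^{-1}\,dz=O(2^{-n}).
\]
Hence $\mu(s_n-s)=\mathrm{tr}(A_n\Pi_n-A\Pi)=O(2^{-n})$. Finally,
\[
(A-s_n)^k\Pi_n=(A-s)^k\Pi+O(2^{-n}),\qquad k\le m.
\]
The first term on the right is nonzero for $k<\nu$ and zero for $k=\nu$. So $\nu_n=\nu$ for large $n$. \bx

\begin{remark}\rm
The spectral gap and the Jordan structure enter Theorem \ref{t8.1} only through $B$ and $n_0$. The cost of each further binary digit is $O(m^3)$ for every Perron-like matrix, and the cyclic order does not have to be found first.
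\end{remark}

\end{document}
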